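\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amsthm,amssymb,thm-restate}
\usepackage[numbers]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\reg}{reg}

\title{Bad News for Couples Who Agree:\\ The Cost of a Few Dissenters in Group Fair Division}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When indivisible items are divided among groups containing $n$ agents with additive valuations, envy-freeness up to $c$ items (EF$c$) can be achieved with $c=O(\sqrt n)$, and this is optimal for couples. The known hard instances give the partners in every couple opposite tastes. If instead the members of each group rank the items in the same order, round robin is EF1.

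We show that a single exception destroys this guarantee. Call an agent a \emph{dissenter} if her valuation does not follow the ranking of her group. One dissenter among $n/2$ couples can force $c=\Omega(n^{1/4}/\log n)$. For every fixed $t$, the optimal guarantee with $t$ dissenters lies between $n^{1/2-1/(2t+2)}$ and $n^{1/2-1/(4t+2)}$, up to logarithmic factors. The lower bound uses only couples. The upper bound holds for all group sizes and any number of items, and is polynomially below $\sqrt n$.

If fairness must hold for all additive valuations consistent with the agents' rankings, then one couple among singles already forces $c=\Omega(\sqrt n)$. So does a single market valuation, with no couple at all. These two bounds are tight up to a logarithmic factor when the number of items is polynomial in $n$.
\end{abstract}

\section{Introduction}

Many resources are allocated to households or teams rather than to individuals. All members of a group enjoy the bundle that it receives, but each of them judges the outcome by her own valuation. For indivisible items, the usual fairness requirement is envy-freeness up to $c$ items (EF$c$): an agent should not prefer another group's bundle once $c$ suitably chosen items are deleted from it. For individuals, $c=1$ is always possible \cite{LMMS}.

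For $n$ additive agents in $k$ groups, \citet{MS} proved that $c=O(\sqrt n)$ suffices. It was hoped that small groups would allow a better bound, but \citet{DLT} showed that $\Omega(\sqrt n)$ is necessary even for couples. He also proved a lower bound of $\Omega(\sqrt{n-k})$ in general, and an upper bound of $O(\min\{n-k,\sqrt{(n-k)\log k}\})$ when $k$ is a prime power. These results suggest that the cost of groups is measured by the number of agents beyond one per group.

The hard instances of \cite{DLT} are extreme: in every couple, each item is valued by exactly one partner. One may therefore suspect that the real cause of unfairness is disagreement inside groups, and that only agents who disagree with their group should be counted. To make this precise, call a group \emph{concordant} if its members rank the items in the same order, possibly with very different intensities. An instance has at most $t$ \emph{dissenters} if all groups become concordant after deleting at most $t$ agents.

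Two facts support the suspicion. Without dissenters, round robin on the groups' rankings is EF1, whatever the group sizes. With one arbitrary couple and any number of singles, EF1 is also guaranteed \cite{Bu}. It is natural to expect a bound that depends only on $t$. As far as we know, the best previous bounds were $\Omega(\sqrt t)$ and $O(\sqrt n)$.

\paragraph{Lower bound.}
No bound in terms of $t$ alone exists. Concordant couples and a single discordant couple are each harmless, but together they create polynomial envy.

\begin{restatable}{theorem}{mainlb}\label{thm:lb}
Fix $t\ge1$. For all sufficiently large $k$, there is an instance with $k$ couples, additive valuations and at most $k^2$ items, in which all but $t$ couples are concordant, such that every EF$c$ allocation has
\[
c=\Omega_t\!\left(k^{\frac{t}{2t+2}}\big/\log k\right).
\]
\end{restatable}

Thus, for every $\varepsilon>0$, a constant number of discordant couples forces $c\ge n^{1/2-\varepsilon}$ for large $n$. Almost all of the worst case for couples survives when almost all of the disagreement is removed.

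\paragraph{Proof sketch of the lower bound.}
Take $t=1$ and view the items as points in the plane. The \emph{regret} of a bundle for a valuation $f$ is the amount by which it falls short of the best bundle for $f$. Regret is subadditive in $f$. A couple with valuations $f$ and $f'$ forces the reverse inequality for this pair, up to $O(c)$, because its own bundle must be nearly the best for both partners.

Most couples in our instance are identical, and their bundles have small regret for the vertical coordinate and for cardinality. The discordant couple splits cardinality into the horizontal coordinate and its complement. Hence these bundles have small regret for a whole range of linear functions.

A concordant couple can split a function into its lower and upper halves, since both halves follow the same ranking. A binary tree of such couples therefore splits a linear function into approximate indicators of parallel halfplanes. In the end, most bundles must contain almost the same number of points in a typical halfplane. A geometric discrepancy bound rules this out.

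\paragraph{Upper bound.}
On the other hand, a fixed number of dissenters never reaches the worst case.

\begin{restatable}{theorem}{mainub}\label{thm:ub}
Fix $t\ge1$. Every instance with $n$ additive agents and at most $t$ dissenters has an EF$c$ allocation with
\[
c=O_t\!\left(n^{\frac{t}{2t+1}}\log^{3/2}n\right),
\]
for any number of groups, any group sizes and any number of items.
\end{restatable}

\paragraph{Proof sketch of the upper bound.}
We first allocate all but $O(nk\log n)$ items. We do so in such a way that a nearly uniform fractional allocation of the rest makes all bundles exactly equal for every agent.

We then divide the remaining items into cells on which the dissenters' values are almost constant. Inside each cell, we tilt every group's share towards the items that it ranks higher. The dissenters barely notice the tilt, while every other agent gains a margin against each rival group. This margin is quadratic in the distance between her valuation and the rival's ranking. Finally, we round each bundle along its own group's ranking. Apart from a term depending on the number of cells, the rounding error grows only as the square root of that same distance, so the margin pays for it whenever it is large.

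\medskip
Ignoring logarithmic factors, we obtain the following picture.
\begin{itemize}
\item Without dissenters, the optimal guarantee is $1$.
\item With one dissenter, it lies between $n^{1/4}$ and $n^{1/3}$.
\item With a fixed number $t$ of dissenters, it is $n^{1/2-\Theta(1/t)}$.
\end{itemize}

\paragraph{Ordinal fairness.}
A procedure that sees only rankings, such as a draft, must be fair for all valuations consistent with them. This requirement is called SD-EF$c$. An agent then behaves like a large concordant group, and our method gives the correct exponent.

\begin{restatable}{theorem}{mainord}\label{thm:ord}
There are constants $\varepsilon,C>0$ such that the following hold for all sufficiently large $k$.
\begin{enumerate}
\item[(i)] For every $m\ge Ck^3$, there are $k$ singles with rankings of at most $m$ items, and item prices in $[0,1]$, with the following property. In every SD-EF$c$ allocation with $c\le\varepsilon\sqrt k$, two bundles differ in total price by at least $\varepsilon m/k^{5/2}$.
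\item[(ii)] There is an instance with $k$ singles, one couple and $O(k^3)$ items in which every SD-EF$c$ allocation has $c\ge\varepsilon\sqrt k$.
\end{enumerate}
\end{restatable}

By (ii), the parameter $n-k$ does not govern ordinal fairness: raising it from $0$ to $1$ raises $c$ from $1$ to $\Omega(\sqrt n)$. Part (i) concerns the market-value model of \citet{BELS}, who asked whether SD-EF1 for the agents is compatible with EF1 for the prices. It shows that SD-EF$c$ together with EF$c$ for the prices requires $c=\Omega(\sqrt k)$. Below this threshold, the price gap even grows linearly with the number of items.

Both $\Omega(\sqrt k)$ bounds are tight up to a factor $O(\log k)$ for polynomially many items. Indeed, the initial segments of $n$ rankings of $m$ items have hereditary discrepancy $O(\sqrt n\log m)$ \cite{SST}; see also \cite[Theorem~1.2]{Franks}. Multicolor discrepancy is at most a constant times hereditary discrepancy \cite{DS}. Treating the prices as one more ranking, we can therefore achieve $c=O(\sqrt n\log m)$ in both settings.

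We leave open the exact exponent between Theorems~\ref{thm:lb} and~\ref{thm:ub}. We prove Theorem~\ref{thm:ub} as an existence result and do not analyze running time.

\subsection{Related work}

The link between group envy-freeness and multicolor discrepancy is due to \citet{MS}, and \citet{MM} proved a tight lower bound on multicolor discrepancy. \citet{SSCK} study the corresponding question for proportionality. For few agents, EF1 allocations exist for two couples \cite{Bu,GY} and, more generally, for two groups with five agents in total \cite{AJ}. They may fail to exist for three couples \cite{GY} or for two groups of three \cite{KSV}.

The closest work is \cite{DLT}. We take from it the use of complementary partners to turn one-sided envy constraints into two-sided ones, and the reserve phase in Section~\ref{sec:ub}. The splitting of valuations by trees of concordant couples and the tilting argument are, to our knowledge, new. EF1 for both the agents and one market valuation is achievable when cardinal values are known \cite{BB,Bu,BELS}. \citet{BELS} show that SD-EF1 on both sides is not.

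The exponent $t/(2t+2)$ is that of halfspace discrepancy in $\R^{t+1}$ \cite{Alexander,CMS,Matousek}. The classical lower bounds control a maximum or a mean square. We need a bound on the mean absolute error, which can be much smaller in related settings \cite{BC}. It must also hold for many colors and survive the removal of a small fraction of the items. We prove such a bound using the determinant method of \citet{LSV}, with a singular value count in the spirit of \cite{CL}.

\section{Preliminaries}

Let $M$ be a set of $m$ items, and let $n$ agents be partitioned into $k\ge2$ non-empty groups. Valuations are nonnegative and additive. For a function $f$ on items, we write $f(S)=\sum_{g\in S}f(g)$ for a set $S$ and $f(z)=\sum_g z_gf(g)$ for a vector $z$. The function $\one$ gives value $1$ to every item. We write $\avg$ for a uniform average.

An allocation is a partition $(A_1,\dots,A_k)$ of $M$. It is EF$c$ if, for each agent in group $i$ with valuation $v$ and each $j$, some $D\subseteq A_j$ with $|D|\le c$ satisfies $v(A_i)\ge v(A_j\setminus D)$. If the item values of $v$ lie in $[0,1]$, this implies
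\begin{equation}\label{eq:ef}
v(A_j)\le v(A_i)+c\qquad\text{for all }j.
\end{equation}

A \emph{ranking} $\succ$ is a strict linear order on $M$, and its \emph{top sets} are its initial segments. A valuation $v$ is \emph{consistent} with $\succ$ if $g\succ g'$ implies $v(g)\ge v(g')$. A group is concordant if all its members are consistent with one ranking. An instance has at most $t$ dissenters if there are rankings $\succ_1,\dots,\succ_k$ such that all but at most $t$ agents are consistent with the ranking of their group.

When agents are described only by rankings, an allocation is SD-EF$c$ if it is EF$c$ for every choice of consistent valuations. Equivalently, \eqref{eq:ef} holds for the indicator of every top set of every agent.

\section{Proof of the lower bounds}

We place the items on a grid in $\R^{t+1}$. Given positive integers $\Gamma,q,Q$, set
\[
X=\{0,\dots,q-1\}^t,\qquad K=q^t,\qquad Y=Q-t\Gamma q-1,\qquad P=X\times\{1,\dots,Y\},\qquad N=KY.
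\]
For a direction $\lambda\in X$ and a threshold $s\in\{0,\dots,Q-1\}$, define on $P$
\[
\ell_\lambda(x,y)=y+\frac{\Gamma}{q}\langle\lambda,x\rangle,
\qquad
\rho_{\lambda,s}=\min\bigl\{1,\max\{0,\ell_\lambda-s\}\bigr\}.
\]
We call $\rho_{\lambda,s}$ a \emph{ramp}. It takes values in $[0,1]$ and is a nondecreasing function of $\ell_\lambda$. Since $1\le\ell_\lambda\le Q-1$ on $P$,
\begin{equation}\label{eq:sum}
\avg_s\rho_{\lambda,s}=\ell_\lambda/Q.
\end{equation}

The following discrepancy bound is proved in Appendix~\ref{app:lb}.

\begin{restatable}{lemma}{gridlemma}\label{lem:grid}
For every $t\ge1$ there are integers $\Gamma\ge1$ and $C_t\ge2(t\Gamma+1)$, and a real $\gamma\in(0,1)$, with the following property. For all $q\ge1$ and $Q\ge C_tq$, there is $\theta\in[0,1]^P$ such that
\[
\avg_{\lambda,s}\,\bigl|\rho_{\lambda,s}(\theta-a-\zeta)\bigr|\ \ge\ \gamma\sqrt K/4
\]
for all $a\in\Z^P$ with $\|a\|_1\le2N$ and all $\zeta\in\R^P$ with $\|\zeta\|_1\le\gamma N$.
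\end{restatable}

We fix these constants, and turn $\theta$ into a set of items. Functions on $P$ are evaluated on an item at its location.

\begin{lemma}\label{lem:items}
Let $k_0\ge2/\gamma$ be an integer, and place $\lceil k_0\theta_p\rceil$ items at each $p\in P$, so that $m\le k_0N$. If disjoint bundles $A_1,\dots,A_{k_0}$ omit at most $\gamma k_0N/2$ items, then
\[
\avg_{\lambda,s}\Bigl(\max_j\rho_{\lambda,s}(A_j)-\avg_j\rho_{\lambda,s}(A_j)\Bigr)\ \ge\ \gamma\sqrt K/16.
\]
\end{lemma}

\begin{proof}
Let $a_j\in\Z^P$ count the items of $A_j$ at each point. Put $\bar a=\avg_ja_j$ and $\zeta=\theta-\bar a$. The omitted items contribute at most $\gamma N/2$ to $\|\zeta\|_1$, and the ceilings contribute at most $N/k_0$. Hence $\|\zeta\|_1\le\gamma N$.

At least half of the indices $j$ satisfy $|A_j|\le2N$. For each of them, Lemma~\ref{lem:grid} applies to $\theta-a_j-\zeta=\bar a-a_j$. Therefore
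\[
\avg_{\lambda,s}\ \avg_j\,|\rho_{\lambda,s}(a_j-\bar a)|\ \ge\ \gamma\sqrt K/8.
\]
For numbers with mean zero, the mean absolute value is twice the mean positive part, and so is at most twice the maximum. The lemma follows.
\end{proof}

Given an allocation, define the regret of bundle $j$ for a function $f$ by
\[
\reg_j(f)=\max_if(A_i)-f(A_j).
\]
As a function of $f$, regret is nonnegative, subadditive and positively homogeneous.

\begin{lemma}\label{lem:split}
Suppose that an allocation is EF$c$ for a couple with valuations $f,f':M\to[0,1]$. Then, for every bundle $j$,
\[
\reg_j(f)+\reg_j(f')\le\reg_j(f+f')+2c.
\]
\end{lemma}

\begin{proof}
Let $A$ be the bundle of the couple. By \eqref{eq:ef},
\[
\max_if(A_i)+\max_if'(A_i)\le(f+f')(A)+2c\le\max_i(f+f')(A_i)+2c.
\]
Now subtract $(f+f')(A_j)$.
\end{proof}

\mainlb*

\begin{proof}
Let $q=\lfloor\varepsilon k^{1/(t+1)}\rfloor$ for a small $\varepsilon=\varepsilon(t)>0$, and let $Q$ be the least power of two with $Q\ge C_tq$. Put $k_1=K(Q-1)+t$ and $k_0=k-k_1$. Since $KQ\le2C_t\varepsilon^{t+1}k$, we may choose $\varepsilon$ so that, for all large $k$,
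\[
k_1\le\gamma k_0/4,\qquad k_0\ge2/\gamma,\qquad KQ\le k.
\]
Take the items of Lemma~\ref{lem:items}. There are at most $k_0N\le k^2$ of them.

Define $w=y/Q$ and $u_h=x_h/q$ for $h\in[t]$. For a dyadic interval $I\subseteq\{0,\dots,Q-1\}$, let $\rho_{\lambda,I}=\avg_{s\in I}\rho_{\lambda,s}$. All these functions take values in $[0,1]$. The instance has three kinds of couples.
\begin{itemize}
\item There are $k_0$ \emph{anchor} couples, with valuations $(\one,w)$.
\item For each $\lambda\in X$ and each dyadic interval $I$ with $|I|\ge2$, there is a \emph{splitting} couple with valuations $(\rho_{\lambda,I'},\rho_{\lambda,I''})$, where $I'$ and $I''$ are the halves of $I$.
\item For each $h\in[t]$, there is a couple with valuations $(u_h,\one-u_h)$.
\end{itemize}
This makes $k_0+K(Q-1)+t=k$ couples. The anchor couples are consistent with a ranking by $y$, and each splitting couple is consistent with a ranking by its $\ell_\lambda$. So only the last $t$ couples can be discordant.

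Consider an EF$c$ allocation, and let $A_1,\dots,A_{k_0}$ be the bundles of the anchor couples.

\begin{claim}\label{cl:regret}
For every $j\le k_0$ and $\lambda\in X$, we have $\avg_s\reg_j(\rho_{\lambda,s})\le(4+\log_2Q)\,c$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:regret}]
By \eqref{eq:ef}, $\reg_j(\one)\le c$ and $\reg_j(w)\le c$. Lemma~\ref{lem:split}, applied to the couple $(u_h,\one-u_h)$, gives $\reg_j(u_h)\le3c$. Next,
\[
\frac{\ell_\lambda}{Q}=w+\sum_{h=1}^t\frac{\Gamma\lambda_h}{Q}\,u_h,
\]
and the coefficients of the $u_h$ are nonnegative and sum to at most $1$. Hence $\reg_j(\ell_\lambda/Q)\le4c$. By \eqref{eq:sum}, this is the regret for $\rho_{\lambda,I}$ when $I$ is the whole interval.

For the splitting couple of $(\lambda,I)$ we have $\rho_{\lambda,I'}+\rho_{\lambda,I''}=2\rho_{\lambda,I}$. Lemma~\ref{lem:split} therefore gives
\[
\tfrac12\bigl(\reg_j(\rho_{\lambda,I'})+\reg_j(\rho_{\lambda,I''})\bigr)\le\reg_j(\rho_{\lambda,I})+c.
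\]
So the average regret increases by at most $c$ from one level of the dyadic tree to the next. After $\log_2Q$ levels we reach the single ramps.
\end{proof}

We may assume that $c\le N$, since otherwise $c>\sqrt K$ and we are done. Some anchor bundle has at most $N$ items, and one of its owners has valuation $\one$. Hence every bundle has at most $N+c\le2N$ items. The anchor bundles thus omit at most $2Nk_1\le\gamma k_0N/2$ items, and Lemma~\ref{lem:items} applies to them. Together with Claim~\ref{cl:regret}, it gives
\[
\gamma\sqrt K/16\ \le\ \avg_{\lambda,s}\ \avg_{j\le k_0}\reg_j(\rho_{\lambda,s})\ \le\ (4+\log_2Q)\,c.
\]
Since $\sqrt K=\Omega_t(k^{t/(2t+2)})$ and $Q\le k$, the theorem follows.
\end{proof}

Ties play no role here. Add to both valuations of each concordant couple a function with values in $[0,1/m]$ that is strictly decreasing along the couple's ranking. The partners then have identical strict rankings. EF$c$ for the new valuations implies \eqref{eq:ef} for the old ones with $2c+1$ in place of $c$, and the proof uses nothing else.

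In the ordinal setting, a single agent enforces all the ramps of one direction, so no trees are needed.

\mainord*

\begin{proof}
Take $t=1$, $q=K=k_0=k$, any $Q\ge C_1k$, and the items of Lemma~\ref{lem:items}. There are at most $k^2Q$ items. The singles are indexed by $\lambda\in\{0,\dots,k-1\}$. Single $\lambda$ ranks the items by decreasing $\ell_\lambda$, with ties broken arbitrarily. The price of an item is $u=x/k$, so that $\ell_\lambda=y+\Gamma\lambda u$.

Suppose that the singles hold bundles $A_\lambda$ that are SD-EF$c$ among themselves and omit at most $\gamma kN/2$ items. Let $\Delta$ be the largest price difference between two of these bundles. Each $\rho_{\lambda,s}$ is consistent with the ranking of $\lambda$, so $\max_j\rho_{\lambda,s}(A_j)\le\rho_{\lambda,s}(A_\lambda)+c$. By Lemma~\ref{lem:items} and \eqref{eq:sum},
\begin{align}
\frac{\gamma\sqrt k}{16}
&\le c+\frac1Q\avg_\lambda\Bigl(\ell_\lambda(A_\lambda)-\avg_j\ell_\lambda(A_j)\Bigr)\notag\\
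&=c+\frac\Gamma Q\avg_\lambda\ \lambda\Bigl(u(A_\lambda)-\avg_ju(A_j)\Bigr)
\ \le\ c+\frac{\Gamma k}{Q}\,\Delta.\label{eq:ord}
\end{align}
The equality holds because the terms in $y$ cancel when we average over $\lambda$.

For (i), take $C=C_1$ and $Q=\lfloor m/k^2\rfloor$. If $c\le\gamma\sqrt k/32$, then \eqref{eq:ord} gives $\Delta\ge\gamma m/(64\Gamma k^{5/2})$.

For (ii), take $Q=C_1k$ and add a couple whose members rank the items by decreasing and by increasing price. Consider an SD-EF$c$ allocation, and assume as before that $c\le N$. The valuation $\one$ is consistent with every ranking, so $\reg_\lambda(\one)\le c$ for every single $\lambda$. In particular, the couple receives at most $2N\le\gamma kN/2$ items when $k$ is large. Lemma~\ref{lem:split}, applied to $(u,\one-u)$, gives $\reg_\lambda(u)\le3c$, and hence $\Delta\le3c$. Since $\Gamma k\le Q$, inequality \eqref{eq:ord} yields $c\ge\gamma\sqrt k/64$.
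\end{proof}

\section{Proof of the upper bound}\label{sec:ub}

\mainub*

Fix rankings $\succ_1,\dots,\succ_k$ with which all agents other than the dissenters are consistent. We first reduce to bounded valuations, using a reserve phase as in \cite{MS,DLT}.

\begin{lemma}\label{lem:reserve}
Let $T$ be an integer. Suppose that every instance with $n$ agents, at most $t$ dissenters and item values in $[0,1]$ has an allocation satisfying \eqref{eq:ef} with $c=T$ for all agents. Then every instance with $n$ agents and at most $t$ dissenters has an EF$((t+1)T)$ allocation.
\end{lemma}

\begin{proof}
Let each group $i$ in turn take its $T$ best remaining items according to $\succ_i$. Then let each dissenter take her $T$ best remaining items for her group. Let $F_i$ be the set taken for group $i$, so that $|F_i|\le(t+1)T$. If no item remains, we are done.

Otherwise, consider an agent of group $i$ with valuation $v$, and let $p$ be her largest value for a remaining item. Then $v(F_i)\ge Tp$. On the remaining items, replace $v$ by $v/p$, or leave it equal to zero if $p=0$. The hypothesis gives an allocation $(A'_j)$ of these items with
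\[
v(A'_j)\le v(A'_i)+Tp\le v(A'_i\cup F_i).
\]
Give $A'_j\cup F_j$ to each group $j$. Deleting $F_j$ removes all envy towards it.
\end{proof}

A \emph{fractional allocation} of a set $R$ is a family of nonnegative vectors $x_1,\dots,x_k\in\R^R$ whose sum is the all-ones vector. We need a rounding procedure and a way to reduce the number of items. Both lemmas are proved in Appendix~\ref{app:ub}.

\begin{restatable}{lemma}{roundlemma}\label{lem:round}
Let $x$ be a fractional allocation of $R$. For $j\in[k]$ and $g\in R$, let $h_j(g)$ be a Euclidean vector of norm at most $1$. A \emph{test} consists of an index $j$, a vector $\xi$ and a function $\psi:R\to[-1,1]$, and it defines $f(g)=\langle\xi,h_j(g)\rangle+\psi(g)$. Given $p\ge1$ tests, put $L=\log(4p)$. Then there is a partition $(R_1,\dots,R_k)$ of $R$ such that, for every test,
\[
|f(R_j)-f(x_j)|=O\Bigl(\sqrt L\,\|\xi\|_2+\sqrt{L\cdot|\psi|(x_j)}+L\Bigr).
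\]
\end{restatable}

\begin{restatable}{lemma}{reservoirlemma}\label{lem:reservoir}
Let $2\le k\le n$ and $w:M\to\R^n$. There are a set $R\subseteq M$ of size $O(nk\log n)$, a partition $(B_1,\dots,B_k)$ of $M\setminus R$, and a fractional allocation $x$ of $R$ with all entries in $[\frac1{2k},\frac3{2k}]$, such that
\[
w(B_j)+w(x_j)=w(M)/k\qquad\text{for all }j.
\]
\end{restatable}

The next lemma provides the margin. Suppose that $R$ is partitioned into non-empty \emph{cells}. For an item $g$ in a cell $C$, its centered Borda score for group $i$ is
\[
b_i(g)=\frac{|\{g'\in C:g\succ_ig'\}|-|\{g'\in C:g'\succ_ig\}|}{|C|}.
\]
These scores lie in $[-1,1]$ and sum to zero on every cell.

\begin{lemma}\label{lem:borda}
Let $v:R\to[0,1]$ be consistent with $\succ_i$. Obtain $\phi$ by rearranging the values of $v$ inside each cell so that they are nonincreasing along $\succ_j$. Then
\[
v(b_i-b_j)\ \ge\ \frac{\|v-\phi\|_1^2}{2|R|}.
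\]
\end{lemma}

\begin{proof}
Fix a cell $C$. For $\tau\in[0,1]$, let $S=\{g\in C:v(g)>\tau\}$ and $S'=\{g\in C:\phi(g)>\tau\}$. These are top sets in $C$ for $\succ_i$ and $\succ_j$ respectively, and they have the same size. Put $d(\tau)=|S\setminus S'|=|S'\setminus S|$.

When Borda scores are summed over $S$, pairs inside $S$ cancel. Hence
\[
b_i(S)-b_j(S)=\frac2{|C|}\,\bigl|\{(g,g')\in S\times(C\setminus S):g'\succ_jg\}\bigr|\ \ge\ \frac{2d(\tau)^2}{|C|},
\]
because every pair in $(S\setminus S')\times(S'\setminus S)$ is counted. Let $D_C=\sum_{g\in C}|v(g)-\phi(g)|=2\int_0^1d(\tau)\,d\tau$. Integrating over $\tau$ and applying Jensen's inequality shows that $C$ contributes at least $D_C^2/(2|C|)$ to $v(b_i-b_j)$. Finally, Cauchy--Schwarz gives $\sum_CD_C^2/|C|\ge(\sum_CD_C)^2/|R|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Put $E=n^{t/(2t+1)}$. By Lemma~\ref{lem:reserve}, we may assume that all item values lie in $[0,1]$, and it suffices to establish \eqref{eq:ef} with $c=O_t(E\log^{3/2}n)$.

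Apply Lemma~\ref{lem:reservoir} to the vector of all $n$ valuations, obtaining $R$, $(B_j)$ and $x$. If $R$ is empty, we are done. Otherwise, let $\nu=|R|/k=O(n\log n)$, and set
\[
s=\bigl\lceil n^{2/(2t+1)}\bigr\rceil,\qquad\eta=\tfrac14\,n^{-(t-1)/(2t+1)}.
\]
Partition $R$ into at most $s^t$ cells, on each of which every dissenter's value varies by at most $1/s$. Define the tilted allocation
\[
x'_j=x_j+\frac\eta k\Bigl(b_j-\avg_ib_i\Bigr).
\]
Since $\eta\le1/4$, this is a fractional allocation of $R$ with entries in $[0,2/k]$. For an agent's valuation $v$, write $\Phi_j(v)=v(B_j)+v(x'_j)$. Lemma~\ref{lem:reservoir} gives
\begin{equation}\label{eq:tilt}
\Phi_i(v)-\Phi_j(v)=\frac\eta k\,v(b_i-b_j).
\end{equation}

For each agent's valuation $v$ and each group $j$, we decompose $v=\phi+\psi$ on $R$. For a dissenter, $\phi$ is the minimum of $v$ on each cell. For any other agent, $\phi$ is the rearrangement along $\succ_j$ from Lemma~\ref{lem:borda}. In both cases $\phi$ takes values in $[0,1]$ and is nonincreasing along $\succ_j$ in every cell. Put $\mu_j(v)=\|\psi\|_1/k$, so that $|\psi|(x'_j)\le2\mu_j(v)$.

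\begin{claim}\label{cl:round}
There is a partition $(R_j)$ of $R$ such that the bundles $A_j=B_j\cup R_j$ satisfy, for all agents' valuations $v$ and all $j$,
\[
|v(A_j)-\Phi_j(v)|\le O_t(E\log^{3/2}n)+O\Bigl(\sqrt{\mu_j(v)\log n}\Bigr).
\]
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:round}]
Let $\Lambda=1+\lceil\log_2|R|\rceil=O(\log n)$. List each cell according to $\succ_j$, and consider the dyadic blocks of these lists. Each item lies in at most $\Lambda$ blocks, and each top set of a cell is a disjoint union of at most $\Lambda$ blocks. Let $h_j(g)$ be the incidence vector of the blocks containing $g$, divided by $\sqrt\Lambda$.

The indicator of a top set of a cell then equals $\langle\xi,h_j(\cdot)\rangle$ for a vector $\xi$ of norm at most $\Lambda$, supported on the blocks of that cell. On each cell, $\phi$ is a convex combination of such indicators, including that of the empty set. Different cells use disjoint coordinates. Hence $\phi=\langle\xi,h_j(\cdot)\rangle$ with $\|\xi\|_2\le\Lambda s^{t/2}=O_t(E\log n)$. Apply Lemma~\ref{lem:round} to $x'$ and the resulting $nk$ tests, for which $L=O(\log n)$.
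\end{proof}

It remains to bound the envy of an agent in group $i$, with valuation $v$, towards group $j$.

\medskip
\noindent\emph{Case 1: the agent is not a dissenter.}
Then $\mu_i(v)=0$. Write $\mu=\mu_j(v)$. By \eqref{eq:tilt} and Lemma~\ref{lem:borda}, $\Phi_i(v)-\Phi_j(v)\ge\eta\mu^2/(2\nu)$. Thus
\[
v(A_j)-v(A_i)\le O_t(E\log^{3/2}n)+O\bigl(\sqrt{\mu\log n}\bigr)-\frac{\eta\mu^2}{2\nu}.
\]
The last two terms have a positive sum only if $\mu^{3/2}=O(\nu\sqrt{\log n}/\eta)$. In that case their sum is
\[
O\bigl((\nu\log^2n/\eta)^{1/3}\bigr)=O(E\log n),
\]
since $\nu/\eta=O(E^3\log n)$.

\medskip
\noindent\emph{Case 2: the agent is a dissenter.}
Now $0\le\psi\le1/s$, and $\phi$ is constant on cells. Since Borda scores sum to zero on each cell, \eqref{eq:tilt} gives
\[
|\Phi_i(v)-\Phi_j(v)|=\frac\eta k\,|\psi(b_i-b_j)|\le\frac{2\eta\nu}s=O(E\log n).
\]
Moreover, $\mu_i(v)$ and $\mu_j(v)$ are at most $\nu/s=O(E^2\log n)$. Claim~\ref{cl:round} then gives $v(A_j)-v(A_i)=O_t(E\log^{3/2}n)$. This completes the proof.
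\end{proof}

\appendix

\section{Missing proof of the lower bound section}\label{app:lb}

Write $e(\tau)=e^{2\pi i\tau}$. We use the large sieve inequality \cite{MV}: if $\alpha_1,\dots,\alpha_r$ are at pairwise distance at least $\delta$ modulo $1$, then the matrix $(e(\alpha_jx))_{j\in[r],\,0\le x<q}$ has squared operator norm at most $q+\delta^{-1}$.

\gridlemma*

\begin{proof}
Choose an integer $\Gamma$ with $\Gamma^2\ge4000\cdot3^t$, and set
\[
\beta=\frac1{32\,\Gamma\,3^t},\qquad C_t=\frac{t\Gamma+1}{\beta}.
\]
Then $Q\ge2\Gamma$ and $Q-Y\le\beta Q$. In particular, $KQ\le2N$.

Let $\omega(\tau)=\max\{0,1-|\tau|\}$. Let $H$ be the matrix with rows $(\lambda,s)$, columns $p\in P$, and entries $\omega(\ell_\lambda(p)-s)$. Its rows with $s=0$ vanish, and its other rows equal $\rho_{\lambda,s-1}-\rho_{\lambda,s}$. Hence
\begin{equation}\label{eq:hat}
\|Hz\|_1\le2\sum_{\lambda,s}|\rho_{\lambda,s}(z)|\qquad\text{for all }z\in\R^P.
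\end{equation}
The entries of $H$ lie in $[0,1]$ and each column sums to $K$, so $\|H\|_F^2\le KN$.

\begin{claim}\label{cl:sv}
At least $\beta N$ singular values of $H$ are at least $\sqrt K/2$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{cl:sv}]
Consider the operator on functions $z(x,y)$ that are $Q$-periodic in $y$, given by
\[
(\widetilde Hz)(\lambda,s)=\sum_{x\in X}\sum_{y\in\Z}\omega(\ell_\lambda(x,y)-s)\,z(x,y).
\]
It is a $KQ\times KQ$ matrix. Since $1\le\ell_\lambda\le Q-1$ on $P$, we obtain $H$ from it by deleting $K(Q-Y)\le\beta KQ$ columns.

The discrete Fourier transform in $y$ and $s$ makes $\widetilde H$ block diagonal. The block at a frequency $\xi\in\{0,1/Q,\dots,(Q-1)/Q\}$ is the $K\times K$ matrix
\[
T_\xi(\lambda,x)=\sum_{j\in\Z}\omega(\tau-j)\,e(\xi j),\qquad\text{where }\tau=\Gamma\langle\lambda,x\rangle/q.
\]
Fix $\xi\in[\frac1{2\Gamma},\frac1\Gamma]$, and let $V_\xi(\lambda,x)=e(\xi\tau)$. This matrix is the $t$-th tensor power of the $q\times q$ matrix $(e(\xi\Gamma\lambda x/q))$. The numbers $\xi\Gamma\lambda/q$, for $0\le\lambda<q$, are at pairwise distance at least $1/(2q)$ modulo $1$. The large sieve therefore gives $\|V_\xi\|^2\le3^tK$. Since $\|V_\xi\|_F^2=K^2$, at least $K/(2\cdot3^t)$ singular values of $V_\xi$ are at least $\sqrt{K/2}$.

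Each entry of $T_\xi$ is a convex combination of values $e(\xi j)$ with $|j-\tau|\le1$. So the entries of $T_\xi-V_\xi$ have modulus at most $2\pi/\Gamma$. By the Frobenius norm, at most $25(2\pi/\Gamma)^2K\le K/(4\cdot3^t)$ singular values of $T_\xi-V_\xi$ exceed $\sqrt K/5$. By Weyl's inequality, at least $K/(4\cdot3^t)$ singular values of $T_\xi$ are at least $\sqrt{K/2}-\sqrt K/5\ge\sqrt K/2$.

There are at least $Q/(4\Gamma)$ frequencies in the chosen range. Thus $\widetilde H$ has at least $2\beta KQ$ singular values that are at least $\sqrt K/2$. Deleting a column lowers this count by at most one, so $H$ has at least $\beta KQ\ge\beta N$ of them.
\end{proof}

Let $r=\lceil\beta N\rceil$. By the Cauchy--Binet formula, the squares of the $r\times r$ minors of $H$ sum to the $r$-th elementary symmetric function of the squared singular values. This is at least $(K/4)^r$. There are at most $2^{3N}$ minors, so some $r\times r$ submatrix $H'$ satisfies
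\[
|\det H'|\ge(\sqrt K/2)^r\,2^{-3N/2}.
\]

Choose $\gamma>0$ with $(8e\gamma/\beta)^\beta\le2^{-10}$, where $e$ is Euler's number, and draw $\theta$ uniformly from $[0,1]^P$. Fix $z\in\R^P$. Condition on the coordinates of $\theta$ outside the columns of $H'$, and keep only the rows of $H'$. An $\ell_1$-ball of radius $\sigma$ in $\R^r$ has volume $(2\sigma)^r/r!$, so
\[
\Pr\bigl[\|H(\theta-z)\|_1\le2\gamma\sqrt KN\bigr]
\le\frac{(4\gamma\sqrt KN)^r}{r!\,|\det H'|}
\le2^{3N/2}\Bigl(\frac{8e\gamma}\beta\Bigr)^r
\le2^{-17N/2}.
\]
At most $2^N\binom{3N}N\le2^{4N}$ integer vectors have $\ell_1$-norm at most $2N$. By a union bound over $2^{8N}$ pairs, there is a $\theta$ such that
\begin{equation}\label{eq:net}
\|H(\theta-a-\gamma b)\|_1>2\gamma\sqrt KN
\qquad\text{for all }a,b\in\Z^P\text{ with }\|a\|_1,\|b\|_1\le2N.
\end{equation}

Now let $\|\zeta\|_1\le\gamma N$. Round each coordinate of $\zeta/\gamma$ independently to an adjacent integer, preserving its expectation. The result $b$ always satisfies $\|b\|_1\le2N$, and
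\[
\mathbb E\,\|H(\zeta-\gamma b)\|_2^2\le\gamma^2\|H\|_F^2/4\le\gamma^2KN/4.
\]
As $H$ has at most $2N$ rows, some outcome satisfies $\|H(\zeta-\gamma b)\|_1\le\gamma\sqrt KN$. With \eqref{eq:net}, this gives $\|H(\theta-a-\zeta)\|_1\ge\gamma\sqrt KN$. The lemma follows from \eqref{eq:hat} and $N\ge KQ/2$.
\end{proof}

\section{Missing proofs of the upper bound section}\label{app:ub}

Banaszczyk's theorem \cite{Ban} states that vectors of Euclidean norm at most $1/5$ have a signed sum in every closed convex set of standard Gaussian measure at least $1/2$. Applied to an intersection of slabs, it gives the following. For any vectors $V_e$ of norm at most $1$ and any vectors $U_1,\dots,U_p$, there are signs $\chi_e$ such that
\begin{equation}\label{eq:ban}
\Bigl|\Bigl\langle U_a,\sum_e\chi_eV_e\Bigr\rangle\Bigr|\le5\sqrt{2\log(4p)}\;\|U_a\|_2\qquad\text{for all }a\in[p].
\end{equation}

\roundlemma*

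\begin{proof}
We round one binary digit at a time, as in \cite{LSV}. After an arbitrarily small perturbation, whose effect is absorbed by the term $L$, all entries of $x$ are multiples of $2^{-d}$ for some $d$. For each test $(j,\xi,\psi)$, add the auxiliary test $(j,0,|\psi|)$. We construct fractional allocations $x^{d}=x,x^{d-1},\dots,x^0$, where the entries of $x^l$ are multiples of $2^{-l}$. For a given test, write $\mu_l=|\psi|(x^l_j)$.

Given $x^l$ with $l\ge1$, call an entry $(j,g)$ \emph{odd} if $2^lx^l_{jg}$ is odd. Each item has an even number of odd entries, and we pair them arbitrarily. For each pair $e=((j,g),(j',g))$ we choose a sign $\chi_e$, add $2^{-l}\chi_e$ to the first entry and subtract it from the second. The result $x^{l-1}$ is a fractional allocation whose entries are multiples of $2^{-(l-1)}$.

To choose the signs, take the direct sum of one Euclidean space for each bundle and one further coordinate for each pair. Let $V_e$ consist of $h_j(g)$ in space $j$, of $-h_{j'}(g)$ in space $j'$, and of a $1$ in coordinate $e$. Then $\|V_e\|_2\le\sqrt3$.

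For a test $(j,\xi,\psi)$, the value $f(x_j)$ changes by $2^{-l}\langle U,\sum_e\chi_eV_e\rangle$. Here $U$ consists of $\xi$ in space $j$ and of $\pm\psi(g)$ in the coordinate of the pair containing each odd entry $(j,g)$. Odd entries are at least $2^{-l}$ and $\psi^2\le|\psi|$, so $\|U\|_2^2\le\|\xi\|_2^2+2^l\mu_l$. By \eqref{eq:ban}, we can choose the signs so that every test changes by at most
\begin{equation}\label{eq:step}
C\sqrt L\,\bigl(2^{-l}\|\xi\|_2+2^{-l/2}\sqrt{\mu_l}\bigr),
\end{equation}
for an absolute constant $C$.

For the auxiliary tests, \eqref{eq:step} implies $\sqrt{\mu_{l-1}}\le\sqrt{\mu_l}+C\sqrt L\,2^{-l/2}$. Hence $\sqrt{\mu_l}\le\sqrt{\mu_d}+3C\sqrt L$ for all $l$. Substituting this into \eqref{eq:step} and summing over $l$ proves the bound for the integral allocation $x^0$.
\end{proof}

The last proof uses a truncated form of Lewis's change of density \cite{Lewis}. It also uses the matrix Chernoff bound \cite{Tropp}: if $S$ is a sum of independent positive semidefinite $d\times d$ matrices of norm at most $\delta$ and $\mathbb ES=I$, then $\Pr[\lambda_{\min}(S)\le1/2]\le d\exp(-1/(8\delta))$.

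\reservoirlemma*

\begin{proof}
We work in the span of the vectors $w_g=w(g)$, and let $d\le n$ be its dimension. The case $d=0$ is trivial. Put $\delta=\varepsilon/(k\log n)$ for a small absolute constant $\varepsilon>0$. For an invertible linear map $T$ of the span, define
\[
F(T)=\log|\det T|-\sum_{g\in M}\max\{0,\|Tw_g\|_2-\delta\}.
\]
This function tends to $-\infty$ as $T$ becomes unbounded or approaches a singular map, so it attains its maximum. The statement of the lemma is invariant under invertible linear maps. We may therefore assume that the identity is a maximizer.

On positive definite matrices, $F$ is concave. The optimality condition at the identity reads
\[
I=\sum_g\pi_g\,\frac{w_gw_g^{\top}}{\|w_g\|_2},
\]
where $\pi_g=1$ if $\|w_g\|_2>\delta$, $\pi_g\in[0,1]$ if $\|w_g\|_2=\delta$, and $\pi_g=0$ otherwise. Terms with $\pi_g=0$ are omitted. Taking traces gives $\sum_g\pi_g\le d/\delta$.

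Put each item $g$ into $R$ independently with probability $\pi_g$, and let
\[
S=\sum_{g\in R}\frac{w_gw_g^\top}{\|w_g\|_2}.
\]
Then $\mathbb ES=I$. The summands that are actually random have norm at most $\delta$, and the deterministic ones can be split into pieces of norm at most $\delta$. For small $\varepsilon$, the matrix Chernoff bound and Markov's inequality give an outcome with $\lambda_{\min}(S)\ge1/2$ and $|R|\le2d/\delta=O(nk\log n)$. Every item outside $R$ has $\|w_g\|_2\le\delta$.

For $b\in R$, let $\xi_b=S^{-1}w_b/\|w_b\|_2$. Then $\|\xi_b\|_2\le2$, and every vector $z$ in the span satisfies
\begin{equation}\label{eq:expand}
z=SS^{-1}z=\sum_{b\in R}\langle\xi_b,z\rangle\,w_b.
\end{equation}

Apply Lemma~\ref{lem:round} to the uniform fractional allocation of $M\setminus R$, with $h_j(g)=w_g/\delta$ and the tests $(j,\xi_b,0)$ for $j\in[k]$ and $b\in R$. We obtain a partition $(B_j)$ whose errors $z_j=w(B_j)-w(M\setminus R)/k$ satisfy
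\[
|\langle\xi_b,z_j\rangle|=O\bigl(\delta\log(4k|R|)\bigr)=O\Bigl(\frac{\varepsilon\log(2/\varepsilon)}k\Bigr).
\]
This is at most $1/(2k)$ if $\varepsilon$ is small enough.

Set $x_{jb}=1/k-\langle\xi_b,z_j\rangle$. Since $\sum_jz_j=0$, this is a fractional allocation of $R$, and its entries lie in $[\frac1{2k},\frac3{2k}]$. By \eqref{eq:expand}, $w(x_j)=w(R)/k-z_j$. Therefore $w(B_j)+w(x_j)=w(M)/k$.
\end{proof}

\end{document}
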